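# THE COMPLEXITY OF CONGLOMERABLE INFERENCE WITH DESIRABLE GAMBLES AND LOWER PREVISIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference under the axiom of conglomerability on countably infinite possibility spaces. We show that the existence of a fully conglomerable extension of a countable assessment is a $\mathbf\Pi^1_2$-complete problem, both for desirable gambles and for lower previsions. Two suitable partitions already give this complexity. For lower previsions and one suitable partition the problem is $\mathbf\Sigma^1_1$-complete. In these settings, no Borel condition on a countable system of bets can serve as a formula for the extension, or as a Dutch book criterion for its existence. We also answer, in the negative, the question of whether the usual approximations always converge to the conglomerable natural extension. With one partition and an envelope of three linear previsions, the number of steps needed can be any countable ordinal. With two partitions and a countable assessment, it can be uncountable.

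## 1. Introduction

**Background and motivation.** Inference in the behavioural theory of imprecise probability [11, 12] rests on two facts. An assessment is inconsistent exactly when some combination of the accepted bets produces a loss. If it is consistent, its consequences are given by an explicit formula, the *natural extension*. Miranda and Zaffalon [5] showed in detail how these facts pass between sets of desirable gambles and conditional lower previsions when the conditioning partitions are finite.

For infinite partitions Walley adds the axiom of *conglomerability*: a gamble that is desirable on each element of a partition is desirable. When it is imposed for all partitions one speaks of *full conglomerability* [11, Section 6.8 and Appendix F]. See [2, 8, 10] for this notion and its relation to countable additivity. In their conclusions, Miranda and Zaffalon [5, Section 7] ask how serious the technical consequences of the axiom are, in particular for computing the natural extension.

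The closest later work is the following. Miranda, Zaffalon and de Cooman [9] studied the least-committal conglomerable model implied by an assessment, its *conglomerable natural extension*. They showed that Walley's procedure may fall short of it (see also [6]), and asked whether repeating the procedure attains it in the limit. Miranda and Zaffalon [7] showed that the resulting sequence can have infinitely many distinct terms. They also gave sufficient conditions for a positive answer for envelopes of finitely many linear previsions. To our knowledge the general question has remained open, as has the possibility that some other formula gives the extension.

**Problems and contributions.** We address three questions.

1. Does the sequence of approximations converge to the conglomerable natural extension?
2. How hard is it to decide whether that extension exists?
3. Can a better formula, or a better notion of loss, restore the two facts above?

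Sections 2 and 3 introduce the two formalisms. Section 4 answers the first question. For one partition into pairs and an envelope of three linear previsions, the sequence can have any countable ordinal length (Theorem 1).

Section 5 contains the main construction. It represents an arbitrary analytic subset of the Cantor space by countably many gambles (Theorem 2). Two partitions suffice to draw the intended conclusions. The harder part is to prove that all the partitions together yield no unintended ones.

Section 6 answers the other two questions. Our main result, Theorem 3, shows that the existence problem for countable assessments is $\mathbf\Pi^1_2$-complete under full conglomerability. It is therefore strictly harder than the corresponding problem for countable additivity. Theorem 4 gives a countable assessment that needs $\omega_1$ steps. Corollary 1 gives a negative answer to the third question for all formulas and losses specified by Borel conditions.

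Appendix A shows that the number three in Theorem 1 is optimal. All proofs are in Appendix B.

Using descriptive complexity to exclude simple criteria is a classical method [4]. Long transfinite iterations also occur for other closure operations, such as order adherence in vector lattices [1].

## 2. Coherent lower previsions

Throughout, $\Omega$ is countable and $\mathcal L$ is the space of *gambles* (bounded real functions) on $\Omega$. We write $\|\cdot\|$ for the supremum norm and $\mathcal L^+$ for the non-negative, non-zero gambles. Events are identified with their indicators, and $\mathfrak P$ is a non-empty family of partitions of $\Omega$.

A *coherent lower prevision* is a superadditive, positively homogeneous map $\underline P:\mathcal L\to\mathbb R$ with $\underline P(f)\ge\inf f$. It is the lower envelope of its *credal set*, the weak\* compact convex set of linear previsions that dominate it.

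*Definition 1* (**Conglomerability**). Let $\mathcal G(\underline P)$ be the set of gambles $\sum_{B\in\mathcal C}Bf$, where $f\in\mathcal L$, $\mathcal C\subseteq\mathcal B\in\mathfrak P$, and
$$\underline P(B)>0,\qquad \underline P(Bf)\ge0\qquad\text{for all }B\in\mathcal C .$$
We call $\underline P$ *conglomerable* (for $\mathfrak P$) if it is non-negative on $\mathcal G(\underline P)$. It is *fully conglomerable* if this holds for the family of all partitions.

An *assessment* is a set $\mathcal A$ of gambles. A *model* of $\mathcal A$ is a coherent lower prevision that is non-negative on $\mathcal A$. If there is a model, the smallest one is the natural extension
$$\underline E_0(f)=\sup\Big\{\mu: f-\mu\ge\sum_{i=1}^n\lambda_ia_i\text{ for some }n\ge0,\ \lambda_i\ge0,\ a_i\in\mathcal A\Big\}.\tag{1}$$

*Definition 2* (**Consistency and approximations**). We call $\mathcal A$ *P-consistent* if it has a conglomerable model. In that case $\underline E_{\alpha+1}$ is the smallest coherent lower prevision that dominates $\underline E_\alpha$ and is non-negative on $\mathcal G(\underline E_\alpha)$. At limit ordinals we take pointwise suprema. The *length* of the sequence is the least $\alpha$ with $\underline E_{\alpha+1}=\underline E_\alpha$.

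By induction, each conglomerable model dominates every $\underline E_\alpha$, so the sequence is well defined. For one partition, $(\underline E_n)_{n<\omega}$ is the sequence studied in [7, 9], and $\underline E_\omega$ is its limit.

## 3. Sets of desirable gambles

Write $\operatorname{posi}(\mathcal H)$ for the set of non-empty finite positive linear combinations of elements of $\mathcal H$. A set $\mathcal D\subseteq\mathcal L$ is *coherent* if $\mathcal L^+\subseteq\mathcal D=\operatorname{posi}(\mathcal D)$ and $0\notin\mathcal D$.

*Definition 3* (**Conglomerability for gambles**). Put
$$\mathcal D^*:=\{f\in\mathcal L\setminus\{0\}:\text{for some }\mathcal B\in\mathfrak P,\ Bf\in\mathcal D\cup\{0\}\text{ for all }B\in\mathcal B\}.$$
We call $\mathcal D$ *conglomerable* if $\mathcal D^*\subseteq\mathcal D$. An assessment is *D-consistent* if it is included in a coherent conglomerable set.

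For any assessment $\mathcal A$ define
$$\mathcal D_0(\mathcal A):=\operatorname{posi}(\mathcal A\cup\mathcal L^+),\qquad \mathcal D_{\alpha+1}(\mathcal A):=\operatorname{posi}\big(\mathcal D_\alpha(\mathcal A)\cup\mathcal D_\alpha(\mathcal A)^*\big),$$
with unions at limit ordinals. Since every partition is countable, the sequence is constant from $\omega_1$ onwards. Hence $\mathcal A$ is D-consistent if and only if $0\notin\mathcal D_{\omega_1}(\mathcal A)$. This set is then the smallest coherent conglomerable superset of $\mathcal A$.

To link the two formalisms, put
$$\operatorname{str}(\underline P):=\mathcal L^+\cup\{f:\underline P(f)>0\},\qquad \mathcal A^\circ:=\{(a+1/k)/2: a\in\mathcal A,\ k\ge1\}.$$
The next result is a transfinite form of the connection with strict desirability established in [9].

**Proposition 1.** *An assessment $\mathcal A$ is P-consistent if and only if $\mathcal A^\circ$ is D-consistent. In that case $\mathcal D_\alpha(\mathcal A^\circ)=\operatorname{str}(\underline E_\alpha)$ for all $\alpha$, and $\underline E_{\omega_1}$ is the smallest conglomerable model of $\mathcal A$.*

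Thus $\underline E_{\omega_1}$ and $\mathcal D_{\omega_1}$ are the *conglomerable natural extensions*. The sequences $(\underline E_\alpha)$ and $(\mathcal D_\alpha(\mathcal A^\circ))$ have the same length, and
$$\underline E_{\omega_1}(f)\ge0\iff f+1/k\in\mathcal D_{\omega_1}(\mathcal A^\circ)\text{ for all }k\ge1.\tag{2}$$

## 4. Envelopes of three linear previsions

In this section $\Omega=\mathbb N\times\mathbb N\times\{-1,1\}$ and $\mathfrak P=\{\mathcal B\}$, where $\mathcal B$ consists of the pairs $\{(m,n,-1),(m,n,1)\}$. Each gamble can be written uniquely as $f(m,n,\sigma)=f^0(m,n)+\sigma f^1(m,n)$.

Let $\Delta$ be the triangle of probability vectors $x=(x_0,x_1,x_2)$. For $m\in\mathbb N$ put $t_m:=4^{-m}$ and
$$v_m(x):=x_2-4t_mx_1+3t_m^2x_0,\qquad \rho_m(x):=x_2+4t_mx_1+3t_m^2x_0 .$$
For an additional symbol $\bot$ put $v_\bot(x):=x_0$ and $\rho_\bot(x):=1$.

Fix a strict linear order $\prec$ on $\mathbb N$, and place $\bot$ below all its elements. Let $p(m,n)$ be the $\prec$-largest element of $\{\bot\}\cup\{k\le n:k\prec m\}$. Given a free ultrafilter $\mathcal U$ on $\mathbb N$, define
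$$\begin{aligned}\mu_x(f):={}&\sum_{m,n}2^{-m-n}\big[\rho_{p(m,n)}(x)f^0(m,n)+v_{p(m,n)}(x)f^1(m,n)\big]\\&+\sum_m2^{-m}\lim_{n\to\mathcal U}\big[15\rho_m(x)f^0(m,n)+v_m(x)f^1(m,n)\big].\end{aligned}\tag{3}$$
Since $|v_k|\le\rho_k$ and $0<\rho_k\le4$ on $\Delta$, the functional $P_x:=\mu_x/\mu_x(1)$ is a linear prevision. As $\mu_x$ is affine in $x$, the set $\{P_x:x\in\Delta\}$ is the convex hull of three linear previsions. Let $\underline E_0$ be their lower envelope, which is the natural extension of $\{f:\underline E_0(f)\ge0\}$. It gives positive lower probability to each element of $\mathcal B$.

**Theorem 1.** *The conglomerable natural extension of $\underline E_0$ exists. The length of $(\underline E_\alpha)$ is the order type of the largest well-ordered initial segment of $(\mathbb N,\prec)$. In particular, every countable ordinal occurs as a length.*

*Example 1.* If $\prec$ has type $\omega+1$, then $\lim_n\underline E_n$ is not conglomerable, although the conglomerable natural extension exists. By Proposition 1 the same happens for the associated sets of desirable gambles. This answers the question in [9]. ♦

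## 5. Assessments derived from analytic sets

Theorem 1 concerns one particular procedure. To deal with all procedures at once we need a construction of a different kind.

### 5.1. The assessments

Let $X$ be a singleton or the Cantor space $2^{\mathbb N}$, and let $\mathcal K$ be the countable family of its non-empty clopen subsets. Let $S$ be the set of finite sequences of natural numbers. We write $\emptyset$ for the empty sequence and $sn$ for $s$ followed by $n$.

*Definition 4* (**Scheme**). A *scheme* is a family $\Phi=(F_s)_{s\in S}$ of clopen subsets of $X$ such that $F_\emptyset=X$, $F_{sn}\subseteq F_s$, and $F_s\subseteq F_t$ whenever $s,t$ have equal length and $s\le t$ coordinatewise. Its *kernel* is
$$A(\Phi):=\bigcup_{\tau\in\mathbb N^{\mathbb N}}\bigcap_kF_{\tau|k}.$$

Every analytic subset of $2^{\mathbb N}$ is a kernel. Indeed, it is the projection of the set of branches of a tree $T$ on $2\times\mathbb N$ [4, Section 25]. For $s$ of length $k\ge1$ take $F_s:=\{y:(y|k,t)\in T\text{ for some }t\le s\}$, and apply König's lemma. This monotone representation is familiar from the proof of Choquet's capacitability theorem.

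Let $I$ consist of two kinds of indices:

- the pairs $(s,K)$ with $s\in S$ and $K\in\mathcal K$;
- the triples $(s,j,H)$, where $s\in S$, $j=\{K,L\}$ is a pair of disjoint members of $\mathcal K$, and $H\in\{K,L,K\cup L\}$.

The last component of an index is its *label*. The remaining part, $s$ or $(s,j)$, is its *address*.

Put $\Omega_X:=I\times\{-1,1\}$. Let $\mathcal B_1$ and $\mathcal B_2$ be its partitions by address and by label, respectively. Neither depends on a scheme. If $X$ is a singleton, then $\mathcal B_1$ is a partition into pairs, and $\mathcal B_2=\{\Omega_X\}$ imposes no condition.

For $w\in\ell^\infty(I)$ define the gamble $\hat w(i,\sigma):=\sigma w(i)$. Let $e_i$ denote the unit vectors. Fix a countably additive linear prevision $P_0$ that is positive on every point of $\Omega_X$.

Given a scheme, let $\mathcal K_s:=\{K\in\mathcal K:K\subseteq F_s\}$, and let $J_s$ be the set of pairs of disjoint members of $\mathcal K_s$. Define
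$$a_{s,K}:=e_{(s,K)}-2\sum_{n:\,K\in\mathcal K_{sn}}e_{(sn,K)}+\sum_{j\in J_s:\,(s,j,K)\in I}e_{(s,j,K)}\qquad(K\in\mathcal K_s),$$
$$b_{s,j,K}:=e_{(s,j,K)}+e_{(s,j,K\cup L)}\qquad(j=\{K,L\}\in J_s).$$
Here and below, infinite sums are taken pointwise. We consider two countable assessments.

- $\mathcal A(\Phi)$ consists of all the gambles $\pm\hat a_{s,K}$, $\pm\hat b_{s,j,K}$ and $\mathbb I_{\{\omega\}}-\frac12P_0(\{\omega\})$, $\omega\in\Omega_X$.
- $\mathcal A'(\Phi)$ contains in addition $\pm\hat e_{(\emptyset,K)}$ for $K\ne X$, and $\hat e_{(\emptyset,X)}-\gamma$, where $\gamma:=1/2200$.

For $y\in X$ put $u^y:=\sum_{K\ni y}e_{(\emptyset,K)}$.

**Theorem 2.** *Let $\Phi$ be a scheme, and let $\mathfrak P$ be any family of partitions of $\Omega_X$ that contains $\mathcal B_1$ and $\mathcal B_2$.*

1. *$\mathcal A(\Phi)$ is P-consistent. Its conglomerable natural extension satisfies $\underline E_{\omega_1}(\hat u^y)\ge0$ if and only if $y\notin A(\Phi)$.*
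2. *$\mathcal A'(\Phi)$ is P-consistent if and only if $A(\Phi)=X$.*

### 5.2. Fully conglomerable models

The proof requires models that are conglomerable for every partition. Call a sequence $(w^k)$ of real functions on a set *summable* if $\sup_i\sum_k|w^k(i)|<\infty$.

**Lemma 1.** *Let $W$ be a linear subspace of $\ell^\infty(I)$, and let $\lambda:W\to\mathbb R$ be linear with $|\lambda(w)|\le\frac12\|w\|$. Assume that each summable sequence $(w^k)$ in $W$ satisfies $\sum_kw^k\in W$ and $\lambda(\sum_kw^k)=\sum_k\lambda(w^k)$. Then*
$$\underline P(f):=\tfrac12P_0(f)+\tfrac12\sup_{w\in W}\big[\lambda(w)+\inf(f-\hat w)\big]\tag{4}$$
*is a fully conglomerable coherent lower prevision. Moreover, $\underline P(\hat w)=\lambda(w)/2$ for all $w\in W$, and $\underline P(\{\omega\})\ge\frac12P_0(\{\omega\})$ for all $\omega$.*

We now construct suitable spaces $W$. Let $Y_s$ be the union of the sets $\bigcap_kF_{\tau|k}$ over all $\tau$ that extend $s$. It is analytic, and so universally measurable [4, Theorem 21.10]. By Definition 4,
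$$Y_\emptyset=A(\Phi),\qquad Y_s\subseteq F_s,\qquad Y_{sn}\uparrow Y_s\ \text{ as }n\to\infty.\tag{5}$$

By a *measure* we mean a finite signed Borel measure. We regard a measure $\mu$ on $F_s$ as an element of $\ell^\infty(\mathcal K_s)$. Measurable sets can be approximated in $|\mu|$-measure by clopen sets. Hence $\|\mu\|$ is the supremum of $|\mu(E)|$ over all measurable $E$, and $\|\mu\|\le|\mu|(F_s)\le2\|\mu\|$.

Define a seminorm on $\ell^\infty(\mathcal K_s)$ by
$$q_s(x):=\inf\{\|x-\beta\|:\beta\text{ a measure on }F_s,\ |\beta|(Y_s)=0\}.$$
Then $q_s\le\|\cdot\|$. For a measure $\mu$ we have
$$q_s(\mu)=\sup_{E\text{ Borel}}|\mu(E\cap Y_s)|,\tag{6}$$
the infimum being attained at the restriction of $\mu$ to $F_s\setminus Y_s$. If $F_s$ is empty, $\ell^\infty(\mathcal K_s)$ is the zero space.

*Definition 5* (**Solution**). A family $x=(x_s)_{s\in S}$ with $x_s\in\ell^\infty(\mathcal K_s)$ *solves* $w\in\ell^\infty(I)$ if:

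- (S1) $x_{sn}(K)-2x_s(K)=w(sn,K)$ for all $s,n$ and all $K\in\mathcal K_{sn}$;
- (S2) $x_s(K\cup L)-x_s(K)-x_s(L)=w(s,j,K\cup L)-w(s,j,K)-w(s,j,L)$ for all $s$ and all $j=\{K,L\}\in J_s$;
- (S3) $\sup_sq_s(x_s)<\infty$.

The pairs $(x,w)$ satisfying these conditions form a linear space. By (S2), each $x_s$ is nearly additive, so we can use the following result.

**Kalton–Roberts theorem** [3]. *Let $x$ be a real function on an algebra of sets, with $x(\emptyset)=0$ and $|x(K\cup L)-x(K)-x(L)|\le\delta$ for all disjoint $K,L$. Then there is a finitely additive $\mu$ with $|x(K)-\mu(K)|\le45\delta$ for all $K$.*

Write $\|w\|_*$ for the supremum of $|w(i)|$ over all indices other than the pairs $(\emptyset,K)$. The factor 2 in (S1) turns the qualitative bound (S3) into a uniform one.

**Lemma 2.** *Let $x$ solve $w$, and let $\delta>0$ satisfy $\|w\|_*\le\delta$. Then each $x_s$ is within distance $135\delta$ of a measure, and $q_s(x_s)\le541\delta$.*

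The next lemma is a quantitative form of Orlicz's classical argument on unconditional series in $L^1$.

**Lemma 3.** *Let $(x^k)$ be summable in $\ell^\infty(\mathcal K_s)$. Assume that every finite sum $\sum\pm x^k$ over distinct indices is within distance $c$ of a measure. Then*
$$\lim_{N\to\infty}\ \sup_K\sum_{k\ge N}|x^k(K)|\le50c .$$

This bound does not depend on $\sup_K\sum_k|x^k(K)|$, which in our application may grow exponentially with the length of $s$. That independence allows us to sum solutions.

**Lemma 4.** *Let $x^k$ solve $w^k$ for each $k$. If $(w^k)$ and $(x^k_\emptyset)$ are summable, then so is $(x_s^k)$ for every $s$, and $\sum_kx^k$ solves $\sum_kw^k$.*

## 6. The complexity of conglomerable inference

We recall some terminology from [4]. A subset of a Polish space is *analytic*, or $\mathbf\Sigma^1_1$, if it is the projection of a Borel set. Projections of complements of analytic sets are $\mathbf\Sigma^1_2$, and complements of $\mathbf\Sigma^1_2$ sets are $\mathbf\Pi^1_2$. A set is *hard* for one of these classes if each subset of $2^{\mathbb N}$ in the class is its preimage under a continuous map. It is *complete* if it also belongs to the class. There are analytic subsets of $2^{\mathbb N}$ whose complements are not analytic.

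After rescaling its gambles, any countable assessment can be listed as a point of the compact metrisable space
$$\mathbb A:=([-2,2]^\Omega)^{\mathbb N}.$$
We view $\mathcal L$ as a Borel subset of $\mathbb R^\Omega$, and partitions as equivalence relations in $2^{\Omega\times\Omega}$. Finite families of partitions are Borel, and so is the family of all partitions.

Let $\operatorname{Con}_P(\mathfrak P)$ and $\operatorname{Con}_D(\mathfrak P)$ be the sets of P-consistent and D-consistent points of $\mathbb A$. When all the partitions in $\mathfrak P$ are finite, as in [5], conglomerability is automatic and both sets are Borel. In general we have the following upper bounds.

**Proposition 2.** *Let $\mathfrak P$ be a Borel family of partitions of a countable space.*

1. *For each countable $\alpha$, the set $\{(\mathcal A,f):f\in\mathcal D_\alpha(\mathcal A)\}$ is analytic.*
2. *$\operatorname{Con}_D(\mathfrak P)$ and $\operatorname{Con}_P(\mathfrak P)$ are $\mathbf\Pi^1_2$.*
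3. *If $\mathfrak P$ consists of one partition, then $\operatorname{Con}_P(\mathfrak P)$ is $\mathbf\Sigma^1_1$.*

Our main result shows that the last two bounds are exact.

**Theorem 3.**

1. *Let $X=2^{\mathbb N}$, and let $\mathfrak P$ be a Borel family of partitions of $\Omega_X$ that contains $\mathcal B_1$ and $\mathcal B_2$. Then $\operatorname{Con}_P(\mathfrak P)$ and $\operatorname{Con}_D(\mathfrak P)$ are $\mathbf\Pi^1_2$-complete. In particular, on every countably infinite space, the existence of a fully conglomerable extension of a countable assessment is $\mathbf\Pi^1_2$-complete in both formalisms.*
2. *Let $X$ be a singleton. Then $\operatorname{Con}_P(\{\mathcal B_1\})$ is $\mathbf\Sigma^1_1$-complete, and $\operatorname{Con}_D(\{\mathcal B_1\})$ is $\mathbf\Sigma^1_1$-hard.*

*Remark 1.* The assessments satisfied by some countably additive linear prevision form an analytic set, since a mass function is a witness. Countable additivity implies full conglomerability, so the weaker axiom leads to the strictly harder extension problem. ♦

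The bound $\omega_1$ on the length is exact as well.

**Theorem 4.** *Let $X=2^{\mathbb N}$. There is a countable assessment $\mathcal A$ on $\Omega_X$ such that, for every $\mathfrak P\supseteq\{\mathcal B_1,\mathcal B_2\}$, it is P-consistent and both $(\underline E_\alpha)$ and $(\mathcal D_\alpha(\mathcal A^\circ))$ have length $\omega_1$.*

We turn to the third question of the Introduction. In Eq. (1), a price is acceptable when there is a system of bets satisfying an explicit inequality. Sure and partial loss are defined in the same way. One could try to accommodate conglomerability by allowing countably many gambles, stakes and partitions, and conditions built from countable sums, suprema and limits. Such systems of bets are points of a Polish space, and such conditions are Borel. The following result excludes every attempt of this kind.

**Corollary 1.** *Let $X$ be a singleton or $2^{\mathbb N}$, and let $\mathfrak P\supseteq\{\mathcal B_1,\mathcal B_2\}$ be a family of partitions of $\Omega_X$.*

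1. *There are no Polish space $V$ and Borel set $T$ such that*
$$\underline E_{\omega_1}(f)=\sup\{\mu:(\mathcal A,f,\mu,\zeta)\in T\text{ for some }\zeta\in V\}$$
*for all P-consistent $\mathcal A\in\mathbb A$ and all gambles $f$. Likewise, no analytic relation agrees with $f\in\mathcal D_{\omega_1}(\mathcal A)$ on all D-consistent $\mathcal A\in\mathbb A$.*
2. *In neither formalism are there a Polish space $V$ and a Borel set $T$ such that $\mathcal A\in\mathbb A$ is inconsistent exactly when $(\mathcal A,\zeta)\in T$ for some $\zeta\in V$.*

*Remark 2.* The second statement concerns partial assessments. It does not conflict with betting arguments against a given non-conglomerable model. It says that no Borel notion of a Dutch book detects exactly those assessments that have no conglomerable extension. ♦

## 7. Conclusions

On countable spaces, conglomerability changes the nature of inference. With one infinite partition, the approximations can already have any countable length, and neither the extension nor its existence can be described by a Borel condition on systems of bets. With two partitions, or with all of them, the existence problem for countable assessments reaches the highest complexity that the axioms allow.

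Two questions remain. For one partition and general assessments of desirable gambles, we have proved $\mathbf\Sigma^1_1$-hardness but no matching upper bound. It would also be useful to identify broad classes of assessments, beyond those in [7] and Appendix A, for which the length is at most $\omega$.

## Appendix A. Additional results

Theorem 1 fails for envelopes of two linear previsions, whatever the partitions.

**Proposition 3.** *Let $\underline E_0$ be the lower envelope of two linear previsions, and let $\mathfrak P$ be arbitrary. If the conglomerable natural extension exists, it equals $\lim_n\underline E_n$.*

## Appendix B. Proofs

*Proof of Proposition 1.* Let $\underline P$ be coherent. We begin with two observations.

(a) Let $g=\sum_{B\in\mathcal C}Bf\in\mathcal G(\underline P)$, $U:=\bigcup\mathcal C$ and $\varepsilon>0$. Then $\underline P(B(f+\varepsilon))>0$ for all $B\in\mathcal C$. Hence $g+\varepsilon U\in\operatorname{str}(\underline P)^*\cup\{0\}$.

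(b) Let $f\in\operatorname{str}(\underline P)^*\setminus\mathcal L^+$, as witnessed by $\mathcal B$. The family $\mathcal C:=\{B\in\mathcal B:\underline P(Bf)>0\}$ is non-empty, its members have positive lower probability, and $f\ge0$ outside its union. Choosing $B_0\in\mathcal C$, we get $f\ge B_0f+g$ with $\underline P(B_0f)>0$ and $g\in\mathcal G(\underline P)$.

If $\underline P$ is a conglomerable model of $\mathcal A$, then $\operatorname{str}(\underline P)$ is coherent and includes $\mathcal A^\circ$. It is conglomerable by (b).

Conversely, let $\mathcal D\supseteq\mathcal A^\circ$ be coherent and conglomerable. Then $\underline P(f):=\sup\{\mu:f-\mu\in\mathcal D\}$ is a model of $\mathcal A$, and $\operatorname{str}(\underline P)\subseteq\mathcal D$. By (a), $\underline P(g)\ge-\varepsilon$ for all $g\in\mathcal G(\underline P)$ and $\varepsilon>0$. So $\underline P$ is conglomerable.

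We prove $\mathcal D_\alpha(\mathcal A^\circ)=\operatorname{str}(\underline E_\alpha)$ by induction. The case $\alpha=0$ follows from Eq. (1), and limit steps are immediate. At a successor step, (b) gives $\mathcal D_{\alpha+1}\subseteq\operatorname{str}(\underline E_{\alpha+1})$. If $\underline E_{\alpha+1}(f)>0$, then by Eq. (1)
$$f\ge\mu+h+g_1+\dots+g_r,\qquad\mu>0,\quad\underline E_\alpha(h)\ge0,\quad g_l\in\mathcal G(\underline E_\alpha).$$
For small $\varepsilon$, the right-hand side dominates $(h+\mu/2)+\sum_l(g_l+\varepsilon U_l)$, with $U_l$ as in (a). This gamble belongs to $\mathcal D_{\alpha+1}$, and therefore so does $f$.

Finally, $\operatorname{str}(\underline E_{\omega_1})=\mathcal D_{\omega_1}$ is conglomerable, so $\underline E_{\omega_1}$ is conglomerable by the argument above. Every conglomerable model dominates it. □

*Proof of Theorem 1.* For $A\subseteq\mathbb N$ put
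$$\Delta_A:=\{x\in\Delta:v_m(x)\ge0\text{ for all }m\in A\},\qquad\mathcal M_A:=\{P_x:x\in\Delta_A\}.$$
The set $\mathcal M_A$ is compact and convex. Let $r_k:=v_k/\rho_k$. We claim that
$$r_k(\Delta_A)=[0,1]\ \text{ if }k\in A\cup\{\bot\},\qquad r_k(\Delta_A)\supseteq[-\tfrac1{15},1]\ \text{ otherwise}.\tag{7}$$

The points $(1,0,0)$ and $(0,0,1)$ belong to $\Delta_{\mathbb N}$. Every $r_k$ equals 1 at the first, and $r_\bot$ vanishes at the second. Let $z(t)\in\Delta$ be proportional to $(1,t,t^2)$. Then $v_m(z(t))$ has the sign of $(t-t_m)(t-3t_m)$, and the intervals $[t_m,3t_m]$ are pairwise disjoint. Thus $z(t_m)\in\Delta_{\mathbb N}$ and $z(2t_m)\in\Delta_{\mathbb N\setminus\{m\}}$. The values of $r_m$ at these two points are $0$ and $-1/15$. Since $\Delta_A$ is connected, Eq. (7) follows.

Let $g_{m,N}$ equal $\sigma$ at the points $(m,n,\sigma)$ with $n\ge N$, and zero elsewhere. By Eq. (3),
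$$\lim_N\mu_x(g_{m,N})=2^{-m}v_m(x).\tag{8}$$
So $P_x$ determines the sign of each $v_m(x)$. The points $z(2t_m)$ then show that $A\mapsto\mathcal M_A$ is injective.

Suppose that $\underline E_\alpha$ has credal set $\mathcal M_A$, where $A$ is an initial segment for $\prec$. Put $A':=\{m:k\in A\text{ for all }k\in\mathbb N\text{ with }k\prec m\}$. We show that the members of $\mathcal M_A$ that are non-negative on $\mathcal G(\underline E_\alpha)$ are exactly those of $\mathcal M_{A'}$. All elements of $\mathcal B$ have positive lower probability, so $g\in\mathcal G(\underline E_\alpha)$ if and only if
$$g^0(m,n)+r\,g^1(m,n)\ge0\quad\text{for all }m,n\text{ and all }r\in r_{p(m,n)}(\Delta_A).\tag{9}$$

If $m\in A'$, then $p(m,n)\in A\cup\{\bot\}$ for all $n$. Hence each $g_{m,N}$ satisfies Eq. (9). By Eq. (8), any $P_x$ that is non-negative on $\mathcal G(\underline E_\alpha)$ has $v_m(x)\ge0$.

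Conversely, let $x\in\Delta_{A'}$ and let $g$ satisfy Eq. (9). The terms of the first sum in $\mu_x(g)$ are non-negative because $x\in\Delta_A$. For the $m$-th term of the second sum, it suffices to show that $r_m(x)/15\in r_{p(m,n)}(\Delta_A)$ for all large $n$. There are two cases.

- If $m\in A'$, then $r_m(x)/15\in[0,1]$, and Eq. (7) applies.
- If $m\notin A'$, choose a natural number $k\prec m$ with $k\notin A$. For $n\ge k$ we have $p(m,n)\succeq k$, so $p(m,n)\notin A\cup\{\bot\}$. Since $|r_m(x)/15|\le1/15$, Eq. (7) applies again.

Now $A'$ is obtained from $A$ by adding the least element of its complement, if there is one. Otherwise $A'=A$. At limit stages the credal sets are intersected, which corresponds to taking the union of the sets $A$. The sequence therefore runs through the largest well-ordered initial segment, one element per step. It then stops at a non-empty credal set whose lower envelope is conglomerable.

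To obtain a given countable length $\alpha$, use an order consisting of $\alpha$ followed by a copy of the negative integers. □

*Proof of Lemma 1.* Let $\underline Q(f)$ be the supremum in Eq. (4). Since $\inf(f-\hat w)\le\sup f-\|w\|$, we have $\inf f\le\underline Q(f)\le\sup f$. Also, $\underline Q$ is superadditive and positively homogeneous. Hence $\underline Q$ and $\underline P$ are coherent.

For $w\in W$ we have $\underline Q(\pm\hat w)\ge\pm\lambda(w)$, and superadditivity forces equality. If $P_0$ is invariant under the change of sign $\sigma\mapsto-\sigma$, then $P_0(\hat w)=0$ and $\underline P(\hat w)=\lambda(w)/2$. This invariance is needed for that identity, and we require it of the prevision $P_0$ fixed in Section 5.1, here and throughout. The bound on $\underline P(\{\omega\})$ follows from $\underline Q(\{\omega\})\ge0$.

Let $f=\sum_{k\ge1}f_k$ be a gamble, where the $f_k$ have disjoint supports and $\underline P(f_k)\ge0$. It suffices to prove $\underline P(f)\ge0$. Fix $\varepsilon>0$ and put $\eta_k:=P_0(f_k)+\varepsilon2^{-k}$. Since $\underline Q(f_k)>-\eta_k$, there is $w^k\in W$ with
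$$\hat w^k\le f_k+\lambda(w^k)+\eta_k.\tag{10}$$
Evaluating at both signs gives
$$|w^k(i)|\le|f_k(i,1)|+|f_k(i,-1)|+\lambda(w^k)+|\eta_k| .$$
Let $c_N:=\sup_i\sum_{k\le N}|w^k(i)|$. As $\sum_k|\eta_k|\le\|f\|+\varepsilon$, summation yields
$$c_N\le3\|f\|+\varepsilon+\lambda\Big(\sum_{k\le N}w^k\Big)\le3\|f\|+\varepsilon+\tfrac12c_N .$$
Thus $(w^k)$ is summable, and $w:=\sum_kw^k\in W$.

Summing Eq. (10) and using the countable additivity of $P_0$, we get $\hat w\le f+\lambda(w)+P_0(f)+\varepsilon$. Hence $\underline Q(f)\ge-P_0(f)-\varepsilon$. Letting $\varepsilon\to0$ gives $\underline P(f)\ge0$. □

*Proof of Lemma 2.* Set $x_s(\emptyset):=0$. By (S2), $x_s$ is additive up to $3\delta$. The Kalton–Roberts theorem gives a finitely additive $\mu_s$ on the clopen subsets of $F_s$ with $\|x_s-\mu_s\|\le135\delta$. Since $\mu_s$ is bounded and $F_s$ is compact, $\mu_s$ extends to a measure. By (S3), $M:=\sup_sq_s(\mu_s)$ is finite.

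By (S1),
$$|\mu_{sn}(K)-2\mu_s(K)|\le(1+135+270)\delta=406\delta$$
for all clopen $K\subseteq F_{sn}$. The same bound therefore holds for all universally measurable subsets of $F_{sn}$. Using Eq. (6), for each Borel set $E$,
$$2|\mu_s(E\cap Y_{sn})|\le|\mu_{sn}(E\cap Y_{sn})|+406\delta\le M+406\delta .$$
Let $n\to\infty$ and use Eq. (5). Taking suprema over $E$ and $s$ gives $2M\le M+406\delta$. So $M\le406\delta$, and $q_s(x_s)\le541\delta$. □

*Proof of Lemma 3.* The numbers $\theta_N:=\sup_K\sum_{k\ge N}|x^k(K)|$ decrease to a finite limit $\theta$. Fix $\varepsilon>0$, and choose $N$ with $\theta_N\le\theta+\varepsilon$.

Since $\theta_{N'}\ge\theta$ for all $N'$, there are finite signed sums $z_1,\dots,z_{48}$ of the $x^k$, over disjoint sets of indices beyond $N$, with $\|z_l\|\ge\theta-\varepsilon$. Every sum $\sum_l\pm z_l$ has norm at most $\theta+\varepsilon$.

Choose measures $\nu_l$ with $\|z_l-\nu_l\|\le c$. Let $h_l$ be their densities with respect to $\sum_l|\nu_l|$. For independent uniform signs $\epsilon_l$, the Khintchine and Cauchy–Schwarz inequalities give, pointwise,
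$$\mathbb E\Big|\sum_l\epsilon_lh_l\Big|\ge\frac1{\sqrt3}\Big(\sum_lh_l^2\Big)^{1/2}\ge\frac1{12}\sum_l|h_l| .$$
Integrating, the expected total variation of $\sum_l\epsilon_l\nu_l$ is at least $4(\theta-\varepsilon-c)$. For each choice of signs, this total variation is at most $2(\theta+\varepsilon+48c)$. Hence $\theta\le50c+3\varepsilon$, and $\varepsilon$ was arbitrary. □

*Proof of Lemma 4.* By scaling, assume that $\sum_k|w^k(i)|\le1$ for all $i$. By (S1) and induction on the length of $s$, each $(x_s^k)$ is summable. The family $x_s:=\sum_kx_s^k$ satisfies (S1) and (S2) for $\sum_kw^k$, since each of those equations involves finitely many coordinates.

Every finite signed sum of the $x^k$ solves a vector of norm at most 1. By Lemma 2, the hypothesis of Lemma 3 holds at every $s$ with $c=135$, and $q_s(\sum_{k<N}x_s^k)\le541$ for all $N$. Consequently,
$$q_s(x_s)\le541+\lim_N\ \sup_K\sum_{k\ge N}|x_s^k(K)|\le541+50\cdot135 .$$
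This bound is independent of $s$, so (S3) holds. □

*Proof of Theorem 2.* We first determine what the two partitions imply, and then construct the models.

*Step 1: consequences of conglomerability.* Let $\underline P$ be a model of $\mathcal A(\Phi)$ that is conglomerable for $\mathcal B_1$ and $\mathcal B_2$. Put
$$\mathcal N:=\{w\in\ell^\infty(I):\underline P(\hat w)\ge0\text{ and }\underline P(-\hat w)\ge0\}.$$
This is a linear space containing all the $a_{s,K}$ and $b_{s,j,K}$. Every non-empty event has positive lower probability. Hence a bounded vector belongs to $\mathcal N$ if its restriction to each address does, or if its restriction to each label does.

Fix $y\in X$ and put $u_s:=\sum_{y\in K\in\mathcal K_s}e_{(s,K)}$. Then $u_\emptyset=u^y$, and $u_s=0$ when $y\notin F_s$. The vector $a_{s,K}$ is supported on the label $K$ and has norm at most 2. Therefore
$$\sum_{y\in K\in\mathcal K_s}a_{s,K}=u_s-2\sum_nu_{sn}+d_s\in\mathcal N,$$
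where $d_s$ is the indicator of the set of triples $(s,j,H)$ with $j\in J_s$ and $y\in H$.

The restriction of $d_s$ to an address $(s,j)$ is either zero or $b_{s,j,K}$, where $K$ is the member of $j$ containing $y$. So $d_s\in\mathcal N$. If $u_{sn}\in\mathcal N$ for all $n$, then $\sum_nu_{sn}\in\mathcal N$, because these vectors have distinct addresses. It then follows that $u_s\in\mathcal N$.

If $u^y\notin\mathcal N$, we can thus choose $\tau\in\mathbb N^{\mathbb N}$ recursively so that $u_{\tau|k}\notin\mathcal N$ for all $k$. These vectors are non-zero, so $y\in F_{\tau|k}$ for all $k$. We have proved
$$y\notin A(\Phi)\ \Longrightarrow\ u^y\in\mathcal N.\tag{11}$$

*Step 2: the first statement.* Let $W$ be the space of vectors $w$ that have a solution $x$ with $x_\emptyset(K)=w(\emptyset,K)$ for all $K$. Let $\lambda:=0$. By Lemma 4, the hypotheses of Lemma 1 hold.

The vector $a_{s,K}$ is solved by the family with $x_s(K)=1$ and all other entries zero. The vector $b_{s,j,K}$ is solved by $x=0$. Both belong to $W$. So Eq. (4) defines a fully conglomerable model $\underline P$ of $\mathcal A(\Phi)$, and $\underline E_{\omega_1}\le\underline P$.

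If $y\notin A(\Phi)$, then Eq. (11), applied to the model $\underline E_{\omega_1}$, gives $\underline E_{\omega_1}(\hat u^y)\ge0$.

Now let $y\in A(\Phi)$. Take $w\in W$ with a solution $x$ as above, and put $d:=\|u^y-w\|$. Then $\|w\|_*\le d$ and $\|x_\emptyset-\delta_y\|\le d$, where $\delta_y$ is the Dirac measure at $y$. By Eq. (6) and Lemma 2,
$$1=q_\emptyset(\delta_y)\le d+q_\emptyset(x_\emptyset)\le542\,d .$$
Hence $\underline E_{\omega_1}(\hat u^y)\le\underline P(\hat u^y)=-\frac12\inf_{w\in W}\|u^y-w\|<0$.

*Step 3: the second statement.* Suppose that some $y\in X$ is not in $A(\Phi)$, and that $\underline P$ is a conglomerable model of $\mathcal A'(\Phi)$. Then $u^y\in\mathcal N$ by Eq. (11). Conglomerability for $\mathcal B_2$ also gives $u^y-e_{(\emptyset,X)}\in\mathcal N$. Thus $e_{(\emptyset,X)}\in\mathcal N$, and so $\underline P(\hat e_{(\emptyset,X)})=0$. This contradicts $\underline P(\hat e_{(\emptyset,X)})\ge\gamma$.

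Suppose instead that $A(\Phi)=X$. Then $q_\emptyset=\|\cdot\|$. Let $W$ now be the space of all vectors that have a solution. By Lemma 2, $\|x_\emptyset\|\le541\|w\|$ whenever $x$ solves $w$. In particular, $x_\emptyset$ is a well-defined linear function of $w$. Put
$$\lambda(w):=2\gamma\big(w(\emptyset,X)-x_\emptyset(X)\big).$$
Then $|\lambda(w)|\le1084\gamma\|w\|\le\frac12\|w\|$.

Let $(w^k)$ be summable in $W$, with solutions $x^k$. Applying the bound on $x_\emptyset$ to all finite signed sums shows that $(x^k_\emptyset)$ is summable. By Lemma 4, $\sum_kw^k\in W$ and $\lambda(\sum_kw^k)=\sum_k\lambda(w^k)$. So Lemma 1 applies.

The solutions given in Step 2 show that $\lambda(a_{s,K})=\lambda(b_{s,j,K})=0$. Each $e_{(\emptyset,K)}$ is solved by $x=0$, so $\lambda(e_{(\emptyset,K)})$ equals $2\gamma$ if $K=X$ and zero otherwise. Eq. (4) therefore defines a fully conglomerable model of $\mathcal A'(\Phi)$. □

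*Proof of Proposition 2.*

(1) Analytic sets are closed under countable unions, countable intersections, Borel preimages and projections. The operations $\operatorname{posi}$ and $\mathcal D\mapsto\mathcal D^*$ use only these, since quantifying over the elements of a partition amounts to quantifying over $\Omega$. The statement follows by induction on $\alpha$.

(2) We have $f\in\mathcal D_{\omega_1}(\mathcal A)$ if and only if there are a sequence $(g_n)$ of gambles containing $f$ and a well-founded relation $\lhd$ on $\mathbb N$ such that, for all $n$,
$$g_n\in\mathcal A\cup\mathcal L^+\cup\operatorname{posi}(\mathcal H_n)\cup\mathcal H_n^*,\qquad\text{where }\mathcal H_n:=\{g_m:m\lhd n\}.$$
Sufficiency follows by induction along $\lhd$. For necessity, induction on $\alpha$ gives each member of $\mathcal D_\alpha(\mathcal A)$ a countable well-founded derivation tree, whose nodes we enumerate.

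The displayed condition is analytic, and well-foundedness is the complement of an analytic condition. So the condition $0\in\mathcal D_{\omega_1}(\mathcal A)$ is $\mathbf\Sigma^1_2$, and $\operatorname{Con}_D(\mathfrak P)$ is $\mathbf\Pi^1_2$. By Proposition 1, $\operatorname{Con}_P(\mathfrak P)$ is its preimage under the continuous map $\mathcal A\mapsto\mathcal A^\circ$.

(3) Let $\mathfrak P=\{\mathcal B\}$ and $\mathcal A=(a_i)$. Let $\mathcal H$ be the rational linear span of the gambles $1$, $a_i$, $B$ and $Ba_i$, for $B\in\mathcal B$. It is countable and closed under multiplication by $B$ and $B^c$. We claim that $\mathcal A$ is P-consistent if and only if there is a coherent lower prevision $\underline Q$ on $\mathcal H$ such that:

- (i) $\underline Q(a_i)\ge0$ for all $i$;
- (ii) $\underline Q(h)\ge0$ for every $h\in\mathcal H$ that satisfies $\underline Q(Bh)\ge0$ whenever $\underline Q(B)>0$, and $Bh\ge0$ whenever $\underline Q(B)=0$.

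Coherence on a countable domain is expressed by countably many inequalities [11, Section 2.5]. Enumerating $\mathcal H$ by formal linear combinations, all these conditions are Borel in $(\mathcal A,\underline Q)\in\mathbb A\times\mathbb R^{\mathbb N}$. So the claim proves the statement.

For necessity, restrict a conglomerable model to $\mathcal H$. For sufficiency, let $\underline E$ be the natural extension of $\underline Q$. Let $\mathcal G^+$ be the set of gambles $g$ with $\underline E(Bg)\ge0$ whenever $\underline E(B)>0$, and $Bg\ge0$ whenever $\underline E(B)=0$. It is a convex cone closed under dominance. Define
$$\underline E'(f):=\sup\{\mu\in\mathbb Q:f-\mu\ge h+g\text{ for some }h\in\mathcal H\text{ with }\underline Q(h)\ge0\text{ and }g\in\mathcal G^+\}.$$

If $-\mu\ge h+g$, then $-\mu-h\in\mathcal H\cap\mathcal G^+$. By (ii) and superadditivity, $\mu\le0$. Thus $\underline E'(0)=0$, and $\underline E'$ is a coherent lower prevision dominating $\underline E$.

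Now let $f=Bf$ for some $B\in\mathcal B$, and let $f-\mu\ge h+g$ as in the definition. The gamble $h':=B^c(-\mu-h)$ belongs to $\mathcal H$ and dominates $B^cg$. Hence $\underline Q(h')\ge0$ by (ii). Since $f-\mu\ge h+h'+Bg$ and $\underline E(Bg)\ge0$, we obtain $\underline E(f)\ge\mu$.

So $\underline E'$ and $\underline E$ agree on the gambles supported on a single element of $\mathcal B$. It follows that $\mathcal G(\underline E')\subseteq\mathcal G^+$, and $\underline E'$ is a conglomerable model of $\mathcal A$. □

*Proof of Theorem 3.* The upper bounds are in Proposition 2. For hardness, consider a set
$$Z=\{z\in2^{\mathbb N}:(z,y)\in C\text{ for all }y\in X\},\qquad C\subseteq2^{\mathbb N}\times X\text{ analytic}.$$
When $X$ is a singleton, every analytic subset of $2^{\mathbb N}$ has this form. When $X=2^{\mathbb N}$, every $\mathbf\Pi^1_2$ subset does.

The space $2^{\mathbb N}\times X$ is homeomorphic to $2^{\mathbb N}$, so $C$ is the kernel of a scheme on it. Taking sections at $z$ gives a scheme $\Phi^z=(F^z_s)$ on $X$ whose kernel is $\{y:(z,y)\in C\}$. By compactness, $\{z:K\subseteq F_s^z\}$ is clopen for all $s$ and $K$.

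List the gambles of $\mathcal A(\Phi^z)$ and $\mathcal A'(\Phi^z)$ in an order independent of $z$. Insert the zero gamble whenever the condition $K\in\mathcal K_s$ or $j\in J_s$ fails, which does not change the models. Each entry is then locally constant in $z$, so we obtain continuous maps into $\mathbb A$.

By Theorem 2 and Proposition 1,
$$z\in Z\iff\mathcal A'(\Phi^z)\in\operatorname{Con}_P(\mathfrak P)\iff\mathcal A'(\Phi^z)^\circ\in\operatorname{Con}_D(\mathfrak P).\tag{12}$$
This holds for every $\mathfrak P\supseteq\{\mathcal B_1,\mathcal B_2\}$. For a singleton $X$, the trivial partition $\mathcal B_2$ can be omitted. Full conglomerability is preserved by bijections, which gives the statement for every countably infinite space. □

*Proof of Theorem 4.* Take $\mathcal A:=\mathcal A(\Phi)$, where $X\setminus A(\Phi)$ is not analytic. It is P-consistent by Theorem 2. Let $\mathcal D_\alpha$ and $\mathcal D'_\alpha$ be the sequences of $\mathcal A^\circ$ for $\mathfrak P$ and for the family of all partitions, respectively. For a set of gambles $\mathcal D$, put
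$$R(\mathcal D):=\{y\in X:\hat u^y+1/k\in\mathcal D\text{ for all }k\ge1\}.$$
By Theorem 2 and Eq. (2), $R(\mathcal D_{\omega_1})=R(\mathcal D'_{\omega_1})=X\setminus A(\Phi)$.

Suppose that the length $\alpha$ is countable. Then $\mathcal D_{\omega_1}=\mathcal D_\alpha\subseteq\mathcal D'_\alpha\subseteq\mathcal D'_{\omega_1}$, so $R(\mathcal D'_\alpha)=X\setminus A(\Phi)$. But $\mathcal D'_\alpha$ is analytic by Proposition 2, and $y\mapsto\hat u^y$ is continuous into $\mathbb R^{\Omega_X}$. Thus $R(\mathcal D'_\alpha)$ is analytic, a contradiction. Proposition 1 gives the same length for $(\underline E_\alpha)$. □

*Proof of Corollary 1.* Take an analytic $Z\subseteq2^{\mathbb N}$ whose complement is not analytic. Use $C:=Z\times X$ in the proof of Theorem 3, and fix $y\in X$.

By Theorem 2, each $\mathcal A(\Phi^z)$ is P-consistent, and its extension satisfies $\underline E_{\omega_1}(\hat u^y)\ge0$ exactly when $z\notin Z$. A formula as in the first statement would express this condition as
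$$\forall k\ge1\ \ \exists\mu>-1/k\ \ \exists\zeta\in V:\ (\mathcal A(\Phi^z),\hat u^y,\mu,\zeta)\in T .$$
This is analytic in $z$, a contradiction. The claim for desirable gambles follows in the same way from Eq. (2).

A criterion as in the second statement would make the set of inconsistent assessments analytic. By Eq. (12), the complement of $Z$ would again be analytic. □

*Proof of Proposition 3.* Let $Q_0,Q_1$ be the two previsions, which we may assume distinct, and put $Q_t:=(1-t)Q_0+tQ_1$. The credal sets of the $\underline E_n$ correspond to intervals $[a_n,b_n]\subseteq[0,1]$. These decrease to the interval $[a,b]$ corresponding to $\underline E_\omega$.

If $a=b$, then $\underline E_\omega$ is linear. The conglomerable natural extension dominates it, and so equals it.

Assume that $a<b$. There are $\delta_n\to0$ such that, for all events $B$ and gambles $h$,
$$|Q_{a_n}(Bh)-Q_a(Bh)|\le\delta_n\|h\|\,Q_a(B).$$
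Indeed, if $a=0$ then $a_n=a$. If $a>0$, use $Q_0(B)+Q_1(B)\le Q_a(B)/\min\{a,1-a\}$. The same estimate holds at the endpoint $b$.

Take $g=\sum_{B\in\mathcal C}Bf\in\mathcal G(\underline E_\omega)$ and $\varepsilon>0$. Apply the estimates with $h=1$ and with $h=f+\varepsilon$. They give a single $n$ such that $\underline E_n(B)>0$ and $\underline E_n(B(f+\varepsilon))\ge0$ for all $B\in\mathcal C$. Hence $\sum_{B\in\mathcal C}B(f+\varepsilon)\in\mathcal G(\underline E_n)$, and
$$\underline E_\omega(g)\ge\underline E_{n+1}(g)\ge-\varepsilon .$$
So $\underline E_\omega$ is conglomerable, and it is the conglomerable natural extension. □
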